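# On the Levelled Unbiased Risk Estimator: How and Why It Works

Claude

*Autonomous unpublished manuscript*

## Abstract

The levelled unbiased risk estimator of Farquhar, Gal and Rainforth removes the bias caused by choosing which datapoints to label. Existing proofs of its unbiasedness and variance first rewrite it as a weighted average of auxiliary estimators. We give a proof that needs no such rewriting. The mean loss of the unlabelled points changes in a simple way at each acquisition, and adding up these changes gives an exact formula for the pool risk. The levelled estimator is that formula with each unknown mean replaced by an importance sampling estimate. The full theorem follows by subtraction. We also shorten the variance comparison with the plain estimator and prove consistency however large a fraction of the pool is labelled.

## 1 Introduction

An active learner spends its labelling budget on the points it finds most informative. These points are atypical, so their average loss is generally a biased estimate of the risk. Farquhar et al. (2021) corrected this with the levelled unbiased risk estimator, $\tilde R_{\rm LURE}$, which has since become a basic tool for label-efficient evaluation (Kossen et al., 2021). Their main result, Theorem 3 of that paper, shows that it is unbiased for every adaptive proposal of full support and gives its exact variance.

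The known route to this result is indirect. One builds an auxiliary estimator of the whole risk at every step, and then shows that a particular combination of these estimators equals $\tilde R_{\rm LURE}$. Each observed loss enters all the later auxiliary estimators, so its contributions have to be collected from a double sum.

We work instead with the mean loss of the points that are *still unlabelled*. The estimator can then be used as it is defined, one term at a time. Our contributions are:

1. We prove the main theorem at full strength from one deterministic identity, which also explains the weights. The whole proof is in Appendices A.1 and A.2 and uses only elementary properties of expectation.
2. We recover the companion results on the plain estimator, the comparison of variances and the optimal proposal.
3. We prove consistency without the original assumption that the ratio of pool size to budget is a constant greater than one.

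## 2 Risk Estimation in Active Learning

Let $\mathcal D_{\rm pool}$ consist of $N$ i.i.d. input–label pairs. Fix a predictor independently of the pool, and let $\mathcal L_n$ be its real-valued loss on pair $n$. We assume $\mathbb E|\mathcal L_1|<\infty$ and write

$$
r=\mathbb E[\mathcal L_1],\qquad \sigma^2=\operatorname{Var}[\mathcal L_1],\qquad \hat R=\frac1N\sum_{n=1}^N\mathcal L_n .
$$

Variances are allowed to be infinite.

The learner acquires distinct indices $i_1,\dots,i_M$, for a fixed budget $1\le M\le N$. Let $U_m$ be the set of $N-m$ indices left after $m$ acquisitions. Given $\mathcal D_{\rm pool}$ and $i_{1:m-1}$, the index $i_m$ has distribution

$$
q_m(n)=q(n;\,i_{1:m-1},\mathcal D_{\rm pool}),\qquad n\in U_{m-1}.
$$

We assume only that $q_m$ is positive on $U_{m-1}$.

As in the original proofs, conditioning on $\mathcal D_{\rm pool}$ fixes all $N$ losses, including those the learner has not seen. Random seeds used to compute the proposals can be counted as part of $\mathcal D_{\rm pool}$.

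## 3 Unbiasedness and Variance: $\tilde R_{\rm LURE}$ and $\tilde R_{\rm PURE}$

### 3.1 $\tilde R_{\rm LURE}$: A Plug-In Estimator

The estimator is defined by

$$
\tilde R_{\rm LURE}=\frac1M\sum_{m=1}^M v_m\mathcal L_{i_m},\qquad
v_m=1+\lambda_m\left(\frac1{(N-m+1)\,q_m(i_m)}-1\right),\qquad
\lambda_m=\frac{N-M}{N-m}.
$$

When $m=M=N$ we read $\lambda_N$ as $1$. This choice does not affect $v_N$, since the last point is drawn with probability one.

Consider the mean unlabelled loss before step $m$, and its importance sampling estimate:

$$
u_{m-1}=\frac1{N-m+1}\sum_{n\in U_{m-1}}\mathcal L_n,\qquad
\hat u_m=\frac{\mathcal L_{i_m}}{(N-m+1)\,q_m(i_m)} .
$$

In this notation the definition reads

$$
\tilde R_{\rm LURE}=\frac1M\sum_{m=1}^M\Big[\mathcal L_{i_m}+\lambda_m\big(\hat u_m-\mathcal L_{i_m}\big)\Big].\tag{1}
$$

With the true means in place of their estimates, the same expression is exactly the pool risk (proof in Appendix A.1).

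**Lemma 1.** *For any real losses and any distinct indices $i_1,\dots,i_M$,*

$$
\hat R=\frac1M\sum_{m=1}^M\Big[\mathcal L_{i_m}+\lambda_m\big(u_{m-1}-\mathcal L_{i_m}\big)\Big].\tag{2}
$$

The difference between (1) and (2) consists only of the importance sampling errors $\hat u_m-u_{m-1}$, each of which has mean zero given the past. This yields the main theorem (proof in Appendix A.2). To state it in its original form, put

$$
w_m=\frac1{Nq_m(i_m)},\qquad c_m=\frac{N\lambda_m}{N-m+1},
$$

so that $c_m=N(N-M)/\big((N-m)(N-m+1)\big)$ for $m<N$.

**Theorem 1** (Farquhar et al., 2021, Theorem 3). *We have $\mathbb E[\tilde R_{\rm LURE}]=r$ and*

$$
\operatorname{Var}[\tilde R_{\rm LURE}]=\frac{\sigma^2}{N}+\frac1{M^2}\sum_{m=1}^M c_m^2\,
\mathbb E\Big[\operatorname{Var}\big[w_m\mathcal L_{i_m}\mid i_{1:m-1},\mathcal D_{\rm pool}\big]\Big].\tag{3}
$$

**Remark 1.** Lemma 1 says that the unweighted average of the acquired losses differs from $\hat R$ by exactly $\frac1M\sum_m\lambda_m(\mathcal L_{i_m}-u_{m-1})$. The weights $v_m$ are what one gets by estimating this error without bias and subtracting it.

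### 3.2 $\tilde R_{\rm PURE}$: The Same Errors with Other Coefficients

The plain unbiased risk estimator is

$$
\tilde R_{\rm PURE}=\frac1M\sum_{m=1}^M a_m,\qquad a_m=w_m\mathcal L_{i_m}+\frac1N\sum_{t<m}\mathcal L_{i_t}.
$$

It plays no part in our proof of Theorem 1, but the same importance sampling errors govern it (proof in Appendix A.3).

**Theorem 2** (Farquhar et al., 2021, Theorem 1). *We have $\mathbb E[\tilde R_{\rm PURE}]=r$, and $\operatorname{Var}[\tilde R_{\rm PURE}]$ is given by (3) with every $c_m$ replaced by $1$.*

## 4 Understanding the Variance

Write $p_m=(N-m+1)/N$ and $F_m=\mathbb E[(\hat u_m-u_{m-1})^2]$. The two variance formulas become

$$
\operatorname{Var}[\tilde R_{\rm LURE}]=\frac{\sigma^2}N+\frac1{M^2}\sum_{m=1}^M\lambda_m^2F_m,\qquad
\operatorname{Var}[\tilde R_{\rm PURE}]=\frac{\sigma^2}N+\frac1{M^2}\sum_{m=1}^M p_m^2F_m.\tag{4}
$$

The sequence $\lambda_m$ is non-decreasing, and read backwards it lies below $p_m$. Levelling therefore helps whenever the later errors are no larger than the earlier ones (proof in Appendix A.4).

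**Theorem 3** (Farquhar et al., 2021, Theorem 4). *Suppose that $F_m\ge F_{M+1-m}$ for $1\le m\le M/2$. Then $\operatorname{Var}[\tilde R_{\rm LURE}]\le\operatorname{Var}[\tilde R_{\rm PURE}]$. The inequality is strict if, in addition, $M>1$, $F_1>0$ and the right side is finite.*

The original consistency results, Theorems 2 and 5 of that paper, take $N=\alpha M$ with $\alpha>1$. This restriction can be dropped (proof in Appendix A.5).

**Theorem 4.** *Suppose that $\mathbb E[\mathcal L_1^2]<\infty$, and that for some fixed $\beta>0$ we always have $q_m(n)\ge\beta/N$ on $U_{m-1}$. Let $\tilde R$ be either estimator. Then for all $M\le N$ and $K\ge0$,*

$$
\mathbb E\big[(\tilde R-r)^2\big]\le\frac{\sigma^2}N+\frac1\beta\left(\frac KM+\mathbb E\big[(\mathcal L_1^2-K)_+\big]\right).
$$

*In particular, both estimators converge to $r$ in $L^2$ as $M\to\infty$, uniformly over $N\ge M$.*

**Remark 2.** If the losses are non-negative and $q_m(n)\propto\mathcal L_n$, then $\hat u_m=u_{m-1}$ almost surely. Once all remaining losses vanish, this holds for any proposal. Identities (1), (2) and (7) below require only $q_m(i_m)>0$, so both estimators equal $\hat R$ almost surely. This is Theorem 7 of Farquhar et al. (2021).

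## 5 Related Work

In survey sampling, $\tilde R_{\rm PURE}$ is the ordered estimator of Des Raj (1956), whose terms $a_m$ are classically known to be unbiased and uncorrelated for a fixed population. Shekhar et al. (2023) use the corresponding martingale differences, an importance-weighted observation minus the remaining total, to build confidence sequences under adaptive sampling. The probabilistic step of our proof is this standard argument.

Farquhar et al. (2021) reach Theorem 1 through the representation $\tilde R_{\rm LURE}=\frac1M\sum_m c_ma_m$, finding the $c_m$ by solving $M$ simultaneous equations. The closest later treatment we know is that of Ashouritaklimi et al. (2026). They work with the same coefficients and one-step estimators, and deduce fixed-pool unbiasedness and variance from a representation lemma (their Lemma E.4 and Proposition E.6). They also prove a central limit theorem and a variance bound proportional to $N/(\beta M(N-M+1))$. That bound gives the rate $1/M$ in the original regime, but does not vanish when $N-M$ stays bounded. Zhou et al. (2026) treat a surrogate-assisted version for bounded losses, again obtained by aggregating one-step estimators of the whole risk.

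Even when written economically with martingales, the route through the $a_m$ has to establish the representation. The direct verification exchanges a double sum, evaluates the tails $\sum_{t>m}c_t$, matches the resulting coefficients with $v_m$, and checks that $\sum_m c_m=M$. Lemma 1 replaces all of these steps with one telescoping sum. In our proof of Theorem 1 the $a_m$ never appear, and the $c_m$ serve only to put the answer in its original notation. Both routes end at the same decomposition of the error, because $c_m(a_m-\hat R)=\lambda_m(\hat u_m-u_{m-1})$. The simplification lies in how it is reached.

The unlabelled mean also has a history. Under uniform sampling, $\hat R-u_m$ is the martingale of Serfling (1974), and an equivalent form of the update (5) below appears in Bardenet and Maillard (2015, proof of Lemma 2.1). Under active sampling it is generally not a martingale. Our observation is that the update, which holds for any order of acquisition, already sums to the formula defining $\tilde R_{\rm LURE}$.

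Finally, the pairing of $m$ with $M+1-m$ in Theorem 3, and the inequality between the coefficients, come from the original proof. We arrange them into one identity that avoids its case analysis.

## 6 Conclusions

The levelled estimator is an exact expression for the pool risk in which $M$ unknown means are estimated by importance sampling. Its unbiasedness, its variance and its exactness under the optimal proposal all follow from this description. Like the original theorems, our results concern a predictor chosen independently of the pool. They do not address the overfitting that arises from training on the acquired points.

## A Proofs

Throughout, $\mathbb E_m$ denotes expectation given $\mathcal D_{\rm pool}$ and $i_{1:m}$, and $\varepsilon_m=\hat u_m-u_{m-1}$.

### A.1 Proof of Lemma 1

Let $M<N$. Removing $i_m$ from $U_{m-1}$ gives $(N-m+1)u_{m-1}=\mathcal L_{i_m}+(N-m)u_m$, that is,

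$$
u_{m-1}-\mathcal L_{i_m}=(N-m)(u_m-u_{m-1}).\tag{5}
$$

Since $\lambda_m(N-m)=N-M$, the sum in (2) telescopes to

$$
\underbrace{\sum_{m=1}^M\mathcal L_{i_m}+(N-M)u_M}_{\text{all $N$ losses}}-(N-M)u_0=N\hat R-(N-M)\hat R=M\hat R .
$$

If $M=N$, then (2) is immediate, because $\lambda_m=0$ for $m<N$ and $u_{N-1}=\mathcal L_{i_N}$. ∎

### A.2 Proof of the Mean and Variance of $\tilde R_{\rm LURE}$: Theorem 1

Subtracting (2) from (1) gives

$$
\tilde R_{\rm LURE}-r=(\hat R-r)+\frac1M\sum_{m=1}^M\lambda_m\varepsilon_m .\tag{6}
$$

Because $q_m$ is positive on $U_{m-1}$,

$$
\mathbb E_{m-1}[\hat u_m]=\sum_{n\in U_{m-1}}q_m(n)\,\frac{\mathcal L_n}{(N-m+1)\,q_m(n)}=u_{m-1}.
$$

The same calculation with absolute values shows that $\hat u_m$ is integrable. Thus $\mathbb E_{m-1}[\varepsilon_m]=0$, and taking expectations in (6) proves unbiasedness.

For the variance, fix the pool. There are finitely many possible index sequences, so all conditional moments are finite. The terms preceding $\varepsilon_m$ in (6) are determined by the pool and $i_{1:m-1}$, so their products with $\varepsilon_m$ have conditional mean zero. Hence

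$$
\mathbb E_0\big[(\tilde R_{\rm LURE}-r)^2\big]=(\hat R-r)^2+\frac1{M^2}\sum_{m=1}^M\lambda_m^2\,\mathbb E_0[\varepsilon_m^2].
$$

Now average these non-negative terms over the pool. The first contributes $\sigma^2/N$. The others give the sum in (3), since $\mathbb E_{m-1}[\varepsilon_m^2]$ is the conditional variance of $\hat u_m$ and $\lambda_m\hat u_m=c_mw_m\mathcal L_{i_m}$. ∎

### A.3 Proof of the Mean and Variance of $\tilde R_{\rm PURE}$: Theorem 2

We have $w_m\mathcal L_{i_m}=p_m\hat u_m$ and $\hat R=p_mu_{m-1}+\frac1N\sum_{t<m}\mathcal L_{i_t}$. Therefore $a_m-\hat R=p_m\varepsilon_m$, and

$$
\tilde R_{\rm PURE}-r=(\hat R-r)+\frac1M\sum_{m=1}^M p_m\varepsilon_m.\tag{7}
$$

The argument following (6) now applies with $p_m$ in place of $\lambda_m$. ∎

### A.4 Proof of the Variance Comparison: Theorem 3

We may assume that $\operatorname{Var}[\tilde R_{\rm PURE}]$ is finite, so that $\sigma^2$ and all the $F_m$ are finite. Put $m'=M+1-m$. We have $\lambda_M=p_1=1$, while for $m\ge2$,

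$$
\lambda_{m'}=1-\frac{m-1}{N-m'}<1-\frac{m-1}{N}=p_m .
$$

Using (4), add and subtract $\sum_m\lambda_{m'}^2F_m$ and pair $m$ with $m'$:

$$
M^2\big(\operatorname{Var}[\tilde R_{\rm PURE}]-\operatorname{Var}[\tilde R_{\rm LURE}]\big)
=\sum_{m=1}^M(p_m^2-\lambda_{m'}^2)F_m+\sum_{m\le M/2}(\lambda_{m'}^2-\lambda_m^2)(F_m-F_{m'}).
$$

The $\lambda_m$ are non-negative and non-decreasing, so under the hypothesis every term is non-negative.

Suppose also that $M>1$ and $F_1>0$. If $F_M>0$, the last term of the first sum is positive. If $F_M=0$, the first term of the second sum is $(1-\lambda_1^2)F_1>0$. ∎

### A.5 Proof of Uniform Consistency: Theorem 4

Let $\tau=\mathbb E[(\mathcal L_1^2-K)_+]$. Whichever points remain unlabelled,

$$
\sum_{n\in U_{m-1}}\mathcal L_n^2\le(N-m+1)K+\sum_{n=1}^N(\mathcal L_n^2-K)_+ .
$$

Together with $q_m(n)\ge\beta/N$, this gives

$$
F_m\le\mathbb E[\hat u_m^2]=\mathbb E\Bigg[\sum_{n\in U_{m-1}}\frac{\mathcal L_n^2}{(N-m+1)^2\,q_m(n)}\Bigg]\le\frac{p_mK+\tau}{\beta p_m^2}.
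$$

For the plain estimator it follows that

$$
\sum_m p_m^2F_m\le\frac{M(K+\tau)}\beta\le\frac{MK+M^2\tau}\beta .
$$

For the levelled estimator, the numbers $c_m=\lambda_m/p_m$ are non-negative and sum to $M$. Indeed, when $M<N$,

$$
\sum_{m=1}^M c_m=N(N-M)\sum_{m=1}^M\Big(\frac1{N-m}-\frac1{N-m+1}\Big)=M,
$$

and when $M=N$ the only non-zero term is $c_N=N$. Since $\lambda_m\le1$,

$$
\sum_m\lambda_m^2F_m\le\frac1\beta\sum_m\big(\lambda_mc_mK+c_m^2\tau\big)\le\frac{MK+M^2\tau}\beta .
$$

Both estimators are unbiased, so (4) gives the stated bound. Finally take $K=\sqrt M$. As $M\to\infty$, we have $\sigma^2/N\le\sigma^2/M\to0$ and $K/M\to0$, while $\tau\to0$ by dominated convergence. ∎
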